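# Optimal Control of Neutral Functional-Differential Inclusions Nonlinear in Velocities: Sharp Criteria for the Maximum Principle and the Euler-Lagrange Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of bounded Lipschitzian neutral inclusions that depend nonlinearly on $B\dot x$. Here $B$ is a causal linear operator with a measure kernel, bounded on $L^1$ and $L^\infty$ and with no instantaneous part. For scalar kernels we determine exactly when the classical theory holds for all such problems. The Pontryagin maximum principle for smooth systems and the relaxation theorem hold if and only if the kernel is nonatomic at almost every time. The extended Euler-Lagrange inclusion holds if and only if $B$ is compact from $L^\infty$ to $L^1$. The latter criterion also governs the Hamiltonian inclusion and the existence theorem for convex velocity sets. For every kernel we prove a substitute Euler-Lagrange condition, without convexity or relaxation stability, in which the adjoint variable is a probability distribution on limiting normals. Its variance obeys an explicit bound, whose constant is optimal for scalar kernels when there is no linear neutral term.

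**Key words.** Neutral functional-differential inclusions, maximum principle, Euler-Lagrange inclusion, Young measures, Rajchman measures.

**AMS subject classification.** 49K21, 49J52, 49J45, 34K40, 42A38.

## 1. Introduction

Let $I=[a,b]$ and $\Delta>0$, let $A$ be an $n\times n$ matrix, and let $c$ be absolutely continuous on $[a-\Delta,a]$. An *arc* is a function $x:[a-\Delta,b]\to\mathbb R^n$ that equals $c$ on $[a-\Delta,a)$ and is absolutely continuous on $I$. Problem (P) is to minimize
$$\varphi(x(a),x(b))\tag{1.1}$$
over the arcs satisfying
$$\dot x(t)-A\dot x(t-\Delta)\in F\big(x(t),x(t-\Delta),(B\dot x)(t),t\big)\quad\text{a.e. }t\in I,\tag{1.2}$$
$$(x(a),x(b))\in\Omega.\tag{1.3}$$
The *memory operator* $B$ is given by a kernel of $d\times n$ matrix measures:
$$(Bv)(t)=\int_{[a,t]}\beta(t,ds)\,v(s).$$
This covers point delays, distributed delays, fractional derivatives of order less than one, and singular measures. Any contribution of the prescribed history to the memory is absorbed in the time dependence of $F$. An integral cost can be included as an additional state.

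Mordukhovich and Wang [11] obtained Euler-Lagrange and Hamiltonian conditions for $B=0$ under relaxation stability; see [12] for inclusions in Hale form. They pointed out that their limiting procedure needs the past velocities to enter linearly. Our objective is to find out when the *conclusions* need this linearity.

Two extreme cases are understood. For ordinary inclusions, the extended Euler-Lagrange condition of Mordukhovich [9] holds together with the maximum condition without any convexity, by Ioffe [6] and Vinter and Zheng [18]. On the other hand, the pointwise maximum principle can fail when a point-delayed velocity enters nonlinearly; see the discussions in [10, 12]. More recent work treats point delays in states and controls [2] and Volterra integrals of the state [3]. We know of no earlier result for general measure kernels acting on the velocity, and of no characterization of the admissible kernels.

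Call $B$ *diffuse* if $\beta(t,\cdot)$ is nonatomic for a.e. $t$, and *smoothing* if $B$ is compact from $L^\infty$ to $L^1$. Under hypotheses (H1)–(H3) below, we obtain the following classification of scalar kernels acting on each coordinate. "Hold" refers to all problems with the given kernel, in all dimensions, and "fail" to at least one.

| Operator $B$ | Smooth maximum principle; relaxation | Extended Euler-Lagrange inclusion; for convex $F$, Hamiltonian inclusion and existence |
|---|---|---|
| smoothing | hold | hold |
| diffuse, not smoothing | hold | fail |
| not diffuse | fail | fail |

Thus the two main necessary conditions of optimal control have different ranges of validity. For convolution with a symmetric Cantor measure, the choice between the first two rows depends on whether the reciprocal of the dissection ratio is a Pisot number.

Theorem 5.1 gives a necessary condition that survives in all three rows, for matrix kernels as well. The adjoint variable becomes random, and its variance is bounded through a number $\varrho$ that measures how much oscillation the memory transmits. Theorem 6.2 shows that, for scalar kernels and $A=0$, no smaller number works.

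Euler approximations, on which [11] is based, can have the wrong limiting value in the middle row (Example 6.5). We use instead a decoupling penalty in the manner of Clarke [5] and Vinter [17, Chapter 7], together with diffuse variations as in Li and Yong [8]. The link between nonatomic kernels and cancellation of signs, used in Lemmas 2.2 and 2.4, comes from the theory of narrow operators [7, 13]. We prove the versions that we need.

Section 2 contains the hypotheses and the approximation results, and Section 3 collects tools. Section 4 derives optimality conditions for the decoupled problems, and Section 5 passes to the limit. The converse results are in Section 6.

We write $\mathbb B$ for the closed unit ball, $|E|$ for Lebesgue measure, $\|\cdot\|_q$ for the norm of $L^q(I)$, and $^*$ for transposition. The constant $C$ may change from line to line. A *null sequence* is a sequence converging weak* to zero in $L^\infty$. A *trajectory* is an arc satisfying (1.2). In the necessary conditions, optimality may be local in $W^{1,1}(I)$. The minimizers in the counterexamples are global.

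## 2. Approximation of Trajectories

Write $y=(x,x_\Delta,z)\in\mathbb R^{2n+d}$ for the first three arguments of $F$. We assume throughout:

**(H1)** The kernel $\beta$ is Borel. There are finite numbers $k_\gamma$, $\gamma\ge0$, with $k_\gamma\to0$ as $\gamma\to\infty$, such that the variation $|\beta|$ satisfies
$$\int e^{-\gamma(t-s)}|\beta|(t,ds)\le k_\gamma,\qquad \int_I\int_E e^{-\gamma(t-s)}|\beta|(t,ds)\,dt\le k_\gamma|E|$$
for all $t\in I$ and all Borel sets $E\subset I$.

**(H2)** The sets $F(y,t)$ are nonempty, compact, and measurable in $t$. For all $y,y',t$,
$$F(y,t)\subset m_F\mathbb B,\qquad F(y,t)\subset F(y',t)+\ell_F|y-y'|\mathbb B.$$

**(H3)** The function $\varphi$ is locally Lipschitzian and $\Omega$ is closed.

Convolution with any finite measure on $(0,\Delta]$ satisfies (H1). In our examples the relevant arguments of $F$ are bounded a priori, and the data are understood to be cut off outside a large ball so that (H2) holds.

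Let $|B|$ be the operator with kernel $|\beta|$. By Schur's test its norm is at most $k_\gamma$ with respect to $\|e^{-\gamma t}\cdot\|_q$, $1\le q\le\infty$. The same holds for $|B|^*$ with the weight $e^{\gamma t}$, and $|B^*w|\le|B|^*|w|$. In particular, $B$ and $B^*$ preserve null sequences.

Define $\varrho(B)$ as the least number such that
$$\limsup_k\|B^*w_k\|_2\le\varrho(B)\limsup_k\|w_k\|_2\quad\text{for all null sequences }w_k.\tag{2.1}$$
The identity $\|Bv_k\|_2^2=\langle v_k,B^*Bv_k\rangle$ and its counterpart for $B^*$ show that $\varrho(B)=0$ exactly when $\|Bv_k\|_2\to0$ for all null sequences $v_k$. Hence *$B$ is smoothing if and only if $\varrho(B)=0$.*

For an arc $x$ put
$$e_x=(x(a),x(b)),\qquad y_x=\big(x,\,x(\cdot-\Delta),\,B\dot x\big),\qquad v_x=\dot x-A\dot x(\cdot-\Delta).$$
The same notation applies to *variations* $h$, that is, arcs with zero history. For $g\in L^1(I)$, extended by zero, put
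$$(Qg)(t)=\sum_{j\ge0}A^jg(t-j\Delta),\qquad h_g(t)=\int_a^tQg\,ds,\qquad Kg=y_{h_g}.$$
The sum is finite and $v_{h_g}=g$. Thus $x\mapsto(x(a),v_x)$ is an affine homeomorphism from the arcs, with the $W^{1,1}$ metric, onto $\mathbb R^n\times L^1$.

The first two blocks of $K$ have bounded Volterra densities. The third block $BQ$ has a kernel that is a finite sum of translates of $\beta$ multiplied by matrices. Therefore the kernel $\kappa$ of $K$ satisfies (H1), and $K$ is diffuse whenever $B$ is. Fix $\gamma$ so that $\ell_F|K|$ and $\ell_F|K|^*$ have norm at most $1/2$ in all the corresponding weighted spaces.

**Lemma 2.1.** *For every arc $x$ there is a trajectory $x'$ with $x'(a)=x(a)$ and*
$$\|x'-x\|_{W^{1,1}}\le C\int_I\operatorname{dist}\big(v_x(t),F(y_x(t),t)\big)\,dt.$$

*Proof.* We use Filippov's iteration. Start from $x_0=x$. Let $x_{j+1}(a)=x(a)$, and let $v_{x_{j+1}}(t)$ be a measurably chosen point of $F(y_{x_j}(t),t)$ nearest to $v_{x_j}(t)$. For $j\ge1$,
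$$|v_{x_{j+1}}-v_{x_j}|\le\ell_F|K(v_{x_j}-v_{x_{j-1}})|.$$
The increments therefore decrease geometrically in weighted $L^1$, and the limit is the required trajectory. ∎

**Lemma 2.2.** *Let $B$ be diffuse. Let $g_0,\dots,g_r\in L^\infty(I;\mathbb R^n)$, and let $\theta_0,\dots,\theta_r\ge0$ be measurable functions with sum $1$. For every $\delta>0$ there is a measurable partition $E_0,\dots,E_r$ of $I$ such that $g^\circ=\sum_i(1_{E_i}-\theta_i)g_i$ satisfies*
$$\|Kg^\circ\|_2+\|h_{g^\circ}\|_\infty+\sum_i\Big||E_i|-\int_I\theta_i\,dt\Big|\le\delta.$$

*Proof.* Take bounded Borel representatives. Divide $I$ into $N$ equal intervals $I_j$, and let $U_j$ be independent uniform random variables on $[0,1)$. Assign $s\in I_j$ to $E_i$ when
$$\sum_{l<i}\theta_l(s)\le U_j<\sum_{l\le i}\theta_l(s).$$
Then $g^\circ$ is uniformly bounded, has mean zero, and has independent restrictions to the intervals $I_j$. Hence
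$$\mathbb E|(Kg^\circ)(t)|^2\le C\sum_j|\kappa|(t,I_j)^2\le C\max_j|\kappa|(t,I_j).$$
For a.e. $t$ the right side tends to zero as $N\to\infty$, because $\kappa(t,\cdot)$ is nonatomic. Dominated convergence gives $\mathbb E\|Kg^\circ\|_2^2\to0$. The same computation with Lebesgue measure applies to $|E_i|-\int\theta_i$. So for large $N$ some realization makes all these quantities small.

Finally, $h_{g^\circ}$ is the first block of $Kg^\circ$, and its Lipschitz constant is bounded independently of $N$. Its uniform norm is therefore small as well. ∎

**Theorem 2.3.** *(i) If $B$ is diffuse, every trajectory of (1.2) with $F$ replaced by $\operatorname{co}F$ is a uniform limit of trajectories of (1.2) with the same initial point.*

*(ii) Let $B$ be smoothing and $F$ convex-valued. If (P) has a feasible arc and (1.3) confines $x(a)$ to a bounded set, then (P) has a global minimizer.*

*Proof.* (i) Let $x$ be a trajectory for $\operatorname{co}F$. The measurable Carathéodory representation gives $v_x=\sum_{i=0}^n\theta_ig_i$ with $g_i(t)\in F(y_x(t),t)$. Apply Lemma 2.2. The arc $\tilde x=x+h_{g^\circ}$ is uniformly within $\delta$ of $x$. It satisfies $v_{\tilde x}(t)\in F(y_x(t),t)$ and $\|y_{\tilde x}-y_x\|_2\le\delta$. Lemma 2.1 gives a trajectory within $C\delta$ of $\tilde x$.

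(ii) Along a minimizing subsequence, $x_k(a)\to x(a)$ and $v_{x_k}-v_x$ is a null sequence for some arc $x$. Then $x_k\to x$ uniformly, and $\|y_{x_k}-y_x\|_2\to0$ because $B$ is smoothing. The functional $v\mapsto\int\operatorname{dist}(v,F(y_x,t))\,dt$ is convex and continuous on $L^1$, and it tends to zero along $v_{x_k}$. It therefore vanishes at $v_x$, so $x$ is feasible and optimal. ∎

An atom prevents the cancellation in Lemma 2.2.

**Lemma 2.4.** *Let $B$ be scalar and not diffuse. There are an interval $J\subset I$ and a nonzero function $0\le\chi\in L^\infty$, vanishing off $J$, such that*
$$\|Bv\|_2^2\ge\int_I\chi v^2\,dt\tag{2.2}$$
*for every measurable $v:I\to\{-1,0,1\}$ that vanishes off $J$. Consequently every smoothing operator, scalar or not, is diffuse.*

*Proof.* The function $(t,s)\mapsto\beta(t,\{s\})$ is Borel. By measurable selection there are a Borel set $D$ of positive measure, a Borel function $\sigma$, and $m>0$ such that $|\beta(t,\{\sigma(t)\})|\ge m$ on $D$. After shrinking $D$, there are $\delta>0$ and an interval $J\supset\sigma(D)$ of length at most $\delta$ such that
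$$|\beta|\big(t,[\sigma(t)-\delta,\sigma(t)+\delta]\setminus\{\sigma(t)\}\big)\le m/2,\qquad t\in D.$$
For Borel $v$ as in the statement, this gives $|(Bv)(t)|\ge\frac m2|v(\sigma(t))|$ on $D$.

By (H1), $m\,|D\cap\sigma^{-1}(E)|\le k_0|E|$. So the image under $\sigma$ of Lebesgue measure on $D$ has a bounded density. Multiplying this density by $m^2/4$ gives $\chi$.

Applying (2.2) to the Rademacher functions of $J$ shows that $B$ is not smoothing. For a matrix kernel, apply this to each entry. ∎

## 3. Tools of Variational Analysis

We denote by $N(\zeta;S)$ the limiting normal cone to a closed set $S$, and by $\partial$ the limiting subdifferential. Put
$$G(t)=\operatorname{gph}F(\cdot,t),\qquad H(y,\psi,t)=\max\{\langle\psi,v\rangle: v\in F(y,t)\},$$
$$\Gamma=\{(e,r):e\in\Omega,\ r\ge\varphi(e)\}.$$
The following finite-dimensional facts are in [4] and [15].

**Proposition 3.1.**

1. *The mapping $\zeta\mapsto N(\zeta;S)$ has closed graph.*
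2. *If $\zeta$ minimizes $-\langle\zeta^*,\cdot-\zeta\rangle+C|\cdot-\zeta|^2+\varepsilon|\cdot-\zeta|$ over $S$, then $\zeta^*\in N(\zeta;S)+\varepsilon\mathbb B$.*
3. *If $(u,\psi)\in N((y,v);G(t))$, then $|u|\le\ell_F|\psi|$.*
4. *If $(\eta,-\lambda)\in N((e,\varphi(e));\Gamma)$, then $\lambda\ge0$ and $\eta\in\lambda\partial\varphi(e)+N(e;\Omega)$.*
5. *For a locally Lipschitzian mapping $\Phi$, the pair $(u,\psi)$ is a limiting normal to $\operatorname{gph}\Phi$ at $(y,\Phi(y))$ if and only if $u\in\partial\langle-\psi,\Phi\rangle(y)$.*
6. *For a locally Lipschitzian function $\phi$, the set $\operatorname{co}\partial\phi(y)$ is the convex hull of the limits of $\nabla\phi(y_j)$ as $y_j\to y$ outside any prescribed null set.*

The next result is due to Rockafellar [14, Theorem 3.3]. The subdifferential of $H$ is taken in $(y,\psi)$.

**Proposition 3.2.** *If $F$ satisfies (H2) and is convex-valued, then for $v\in F(y,t)$,*
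$$\operatorname{co}\{u:(u,\psi)\in N((y,v);G(t))\}\subset\operatorname{co}\{u:(-u,v)\in\partial H(y,\psi,t)\}.$$

**Proposition 3.3.** *Every bounded sequence in $L^\infty(I;\mathbb R^l)$ has a subsequence $\zeta_k$ and a measurable family of probability measures $\nu_t$ such that*
$$\int_I\phi(t,\zeta_k(t))\,dt\to\int_I\int\phi(t,\zeta)\,\nu_t(d\zeta)\,dt$$
*for every Carathéodory function $\phi$ that is bounded on bounded sets. For a.e. $t$, the support of $\nu_t$ consists of cluster points of $\zeta_k(t)$.*

The first assertion is the fundamental theorem on Young measures [1]. The second follows by taking $\phi(t,\zeta)=\inf_{k\ge j}|\zeta-\zeta_k(t)|$ for each $j$.

## 4. Necessary Optimality Conditions for Decoupled Approximations

Let $\bar x$ be optimal for (P). Write $\bar e,\bar y,\bar v$ for $e_{\bar x},y_{\bar x},v_{\bar x}$, and put $\bar q=(\bar e,\varphi(\bar e))$. Vectors dual to $y$ are split as $u=(u^0,u^1,w)$. The functions $u$ and $\psi$ are extended by zero beyond $b$. The *adjoint equations* are
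$$\dot p(t)=u^0(t)+u^1(t+\Delta),\qquad \psi(t)-A^*\psi(t+\Delta)=p(t)-(B^*w)(t)\quad\text{a.e. on }I.\tag{4.1}$$

**Theorem 4.1.** *There is $C>0$ with the following property. For each small $\varepsilon>0$ there exist $q_\varepsilon\in\Gamma$, a measurable selection $(y_\varepsilon,v_\varepsilon)$ of $G$, a number $\lambda$, and a solution $(p,u,\psi)$ of (4.1) such that*
$$|q_\varepsilon-\bar q|+\|(y_\varepsilon,v_\varepsilon)-(\bar y,\bar v)\|_1\le\varepsilon,\tag{4.2}$$
$$(p(a),-p(b),-\lambda)\in N(q_\varepsilon;\Gamma)+2\varepsilon\mathbb B,\tag{4.3}$$
$$(u(t),\psi(t))\in N\big((y_\varepsilon(t),v_\varepsilon(t));G(t)\big)+\varepsilon\mathbb B\quad\text{a.e.},\tag{4.4}$$
$$C^{-1}\le|\lambda|+|p(b)|\le C,\qquad\|(u,\psi)\|_\infty\le C.\tag{4.5}$$
*If $B$ is diffuse, then also*
$$\int_I\big[H(y_\varepsilon,\psi,t)-\langle\psi,v_\varepsilon\rangle\big]\,dt\le C\varepsilon.\tag{4.6}$$

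*Proof.* **Step 1: decoupling.** Consider the triples $(q,x,y)$ in which $q\in\Gamma$, $x$ is an arc, $y\in L^1$, and $(y(t),v_x(t))\in G(t)$ a.e. They form a complete space under the metric
$$|q-q'|+|x(a)-x'(a)|+\|(y,v_x)-(y',v_{x'})\|_1.$$
The extended-valued function
$$\mathcal J(q,x,y)=\Big(\big|(e_x,\varphi(\bar e)-\varepsilon^2)-q\big|^2+\|y_x-y\|_2^2\Big)^{1/2}$$
is lower semicontinuous by Fatou's lemma, and it equals $\varepsilon^2$ at $(\bar q,\bar x,\bar y)$.

Ekeland's principle gives a triple $(q_\varepsilon,x_\varepsilon,y_\varepsilon)$, within distance $\varepsilon$ of this one, that minimizes $\mathcal J$ plus $\varepsilon$ times the distance to itself. With $v_\varepsilon=v_{x_\varepsilon}$ we obtain (4.2). The value $\mathcal J_\varepsilon$ of $\mathcal J$ at this triple is finite. It is positive for small $\varepsilon$, since otherwise $x_\varepsilon$ would be a feasible arc near $\bar x$ with smaller cost.

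Define $\eta=(\eta^a,\eta^b)$, $\lambda$, and $u$ by
$$(\eta,-\lambda)=\frac{(e_{x_\varepsilon},\varphi(\bar e)-\varepsilon^2)-q_\varepsilon}{\mathcal J_\varepsilon},\qquad u=\frac{y_{x_\varepsilon}-y_\varepsilon}{\mathcal J_\varepsilon}.$$
Then
$$|\eta|^2+\lambda^2+\|u\|_2^2=1.\tag{4.7}$$
Let $(q_\varepsilon+q',x_\varepsilon+h,y_\varepsilon+y')$ be an admissible triple with $y',v_h\in L^2$. Minimality and the concavity of the square root give
$$\begin{aligned}0\le{}&\langle\eta,e_h\rangle-\langle(\eta,-\lambda),q'\rangle+\int_I\langle u,y_h-y'\rangle\,dt+\frac{|(e_h,0)-q'|^2+\|y_h-y'\|_2^2}{2\mathcal J_\varepsilon}\\&+\varepsilon\big(|q'|+|h(a)|+\|(y',v_h)\|_1\big).\end{aligned}\tag{4.8}$$
Define $p$ and $\psi$ by (4.1) with $p(b)=-\eta^b$, so that $\psi=Q^*(p-B^*w)$. Integration by parts and $\dot h=Qv_h$ yield
$$\langle\eta,e_h\rangle+\int_I\langle u,y_h\rangle\,dt=\langle\eta^a-p(a),h(a)\rangle-\int_I\langle\psi,v_h\rangle\,dt.\tag{4.9}$$

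**Step 2: the normal cone inclusions.** In (4.8) take $q'=0$, $y'=0$, and $h$ a small constant on $I$. By (4.9), $|\eta^a-p(a)|\le\varepsilon$. Varying only $q'$ and using Proposition 3.1(2) now gives (4.3).

Next take $q'=0$ and $h=h_g$, where $\zeta=(y',g)$ is bounded and $(y_\varepsilon,v_\varepsilon)+\zeta$ is a selection of $G$. For a constant $C_\varepsilon$ independent of $\zeta$,
$$\int_I\big[-\langle(u,\psi),\zeta\rangle+C_\varepsilon|\zeta|^2+\varepsilon|\zeta|\big]\,dt\ge0.$$
We may replace $\zeta$ by zero on any measurable set. Measurable selection then shows that, for a.e. $t$, the integrand is nonnegative on all of $G(t)-(y_\varepsilon(t),v_\varepsilon(t))$. Proposition 3.1(2) gives (4.4).

**Step 3: bounds.** By (4.4) and Proposition 3.1(3), $|u|\le\ell_F|\psi|+(1+\ell_F)\varepsilon$. By (4.9), $\psi=-Q^*\eta^b-K^*u$, where $\eta^b$ is regarded as a constant function on $I$. Thus
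$$|u|\le C(|p(b)|+\varepsilon)+\ell_F|K|^*|u|.$$
Iterate this inequality. The remainder tends to zero in weighted $L^2$, and the Neumann series converges in weighted $L^\infty$. Consequently
$$\|u\|_\infty+\|\psi\|_\infty+|\eta|\le C(|p(b)|+\varepsilon).$$
Together with (4.7), this proves (4.5) for small $\varepsilon$.

**Step 4: the maximum condition.** Let $B$ be diffuse. Choose a measurable $g$ such that $v_\varepsilon(t)+g(t)$ maximizes $\langle\psi(t),\cdot\rangle$ over $F(y_\varepsilon(t),t)$. Then $|g|\le2m_F$.

For $0<s<1$, apply Lemma 2.2 with $g_0=0$, $g_1=g$, $\theta_1=s$, and $\delta=s^2$. The variation $h=h_{1_{E_1}g}$ is admissible in (4.8) with $q'=0$ and $y'=0$. It satisfies
$$|e_h-se_{h_g}|+\|y_h-sKg\|_2\le s^2,\qquad\|v_h\|_1\le2m_F\big(s(b-a)+s^2\big).$$
Divide (4.8) by $s$ and let $s\downarrow0$, keeping $\varepsilon$ fixed. By (4.9) we obtain $\int\langle\psi,g\rangle\,dt\le2m_F(b-a)\varepsilon$, which is (4.6). ∎

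## 5. Necessary Optimality Conditions for Neutral Inclusions

An *adjoint system* for $\bar x$ consists of a number $\lambda\ge0$, a Lipschitzian function $p$, and bounded measurable functions $u,\psi$ that satisfy (4.1) and
$$\lambda+|p(b)|=1,\qquad(p(a),-p(b))\in\lambda\partial\varphi(\bar e)+N(\bar e;\Omega).\tag{5.1}$$
A *randomization* of it is a measurable family of probability measures $\nu_t$, supported in a common ball, with barycenters $(u(t),\psi(t))$. We put
$$\operatorname{Var}_t\psi=\int|\psi'-\psi(t)|^2\,\nu_t(du',d\psi'),$$
and use the same notation for other blocks of coordinates.

**Theorem 5.1.** *Let $\bar x$ be optimal for (P) under (H1)–(H3). Then there is an adjoint system with a randomization such that*
$$\operatorname{supp}\nu_t\subset N\big((\bar y(t),\bar v(t));G(t)\big)\quad\text{a.e.},\tag{5.2}$$
$$\int_I\operatorname{Var}_t\psi\,dt\le\varrho(BQ)^2\int_I\operatorname{Var}_tw\,dt.\tag{5.3}$$
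*If $B$ is diffuse, then for a.e. $t$ the maximum condition*
$$\langle\psi',\bar v(t)\rangle=H(\bar y(t),\psi',t)\tag{5.4}$$
*holds for every $(u',\psi')\in\operatorname{supp}\nu_t$, and also for $\psi'=\psi(t)$.*

*Proof.* Apply Theorem 4.1 along a sequence $\varepsilon_k\downarrow0$ and index its objects by $k$. By (4.1), (4.2), and (4.5), we may assume that $\lambda_k\to\lambda$, that $p_k\to p$ uniformly, and that $(y_k,v_k)\to(\bar y,\bar v)$ a.e. We may also assume that $(u_k,\psi_k)$ converges weak* to $(u,\psi)$ and generates measures $\nu_t$ as in Proposition 3.3. Their barycenters are $(u(t),\psi(t))$.

The linear equations (4.1) pass to the limit. Relations (4.3) and (4.5), with Proposition 3.1(1),(4), give $\lambda\ge0$, the transversality inclusion, and $\lambda+|p(b)|>0$. By (4.4) and Proposition 3.1(1), every cluster point of $(u_k(t),\psi_k(t))$ lies in the cone in (5.2). This proves (5.2).

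The sequence $w_k-w$ is null, and
$$\psi_k-\psi=Q^*(p_k-p)-(BQ)^*(w_k-w).$$
The first term on the right tends to zero uniformly. By Proposition 3.3, $\|\psi_k-\psi\|_2^2$ and $\|w_k-w\|_2^2$ converge to the two integrals in (5.3). Thus (5.3) follows from (2.1).

Let $B$ be diffuse. The function $W(t,\psi')=H(\bar y(t),\psi',t)-\langle\psi',\bar v(t)\rangle$ is nonnegative, and it is continuous and convex in $\psi'$. By (4.2), (4.5), (4.6), and (H2), $\int W(t,\psi_k(t))\,dt\to0$. So $W(t,\cdot)$ vanishes on the support of $\nu_t$ for a.e. $t$, and by convexity also at the barycenter.

Dividing all multipliers by $\lambda+|p(b)|$ completes the proof. ∎

In particular, Clarke's fully convexified inclusion $(u(t),\psi(t))\in\operatorname{co}N((\bar y(t),\bar v(t));G(t))$ holds for every kernel. Estimate (5.3) limits how much of this convexification can take place in the variable $\psi$.

**Corollary 5.2.** *If $B$ is smoothing, an optimal arc has an adjoint system that satisfies (5.4) with $\psi'=\psi(t)$ and the extended Euler-Lagrange inclusion*
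$$u(t)\in\operatorname{co}\big\{u':(u',\psi(t))\in N((\bar y(t),\bar v(t));G(t))\big\}\quad\text{a.e.}\tag{5.5}$$
*If $F$ is also convex-valued, this system satisfies the extended Hamiltonian inclusion*
$$u(t)\in\operatorname{co}\big\{u':(-u',\bar v(t))\in\partial H(\bar y(t),\psi(t),t)\big\}\quad\text{a.e.},\tag{5.6}$$
*and hence Clarke's Hamiltonian inclusion*
$$(-u(t),\bar v(t))\in\operatorname{co}\partial H(\bar y(t),\psi(t),t)\quad\text{a.e.}\tag{5.7}$$

*Proof.* The operator $B$ is diffuse by Lemma 2.4, and $\varrho(BQ)\le\|Q\|\varrho(B)=0$. By (5.3), $\nu_t$ is carried by $\{\psi'=\psi(t)\}$. Taking barycenters in (5.2) gives (5.5). Proposition 3.2 gives (5.6). ∎

For $B=0$ this yields conditions of the type obtained in [11], with measurable time dependence and without relaxation stability. In that case $p$ is absolutely continuous, while $\psi$ generally jumps at the points $b-j\Delta$.

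Call (P) a *smooth control problem* if $F(y,t)=f(y,U,t)$, where $U\subset\mathbb R^l$ is compact and $f$, $f_y$ are bounded, measurable in $t$, and continuous in the other variables.

**Corollary 5.3** (Pontryagin maximum principle). *Let $B$ be diffuse, and let the control $\bar\alpha$ generate an optimal arc of a smooth control problem. Then there is an adjoint system such that, for a.e. $t$,*
$$u(t)=-f_y(\bar y(t),\bar\alpha(t),t)^*\psi(t),\qquad\langle\psi(t),\bar v(t)\rangle=\max_{\alpha\in U}\langle\psi(t),f(\bar y(t),\alpha,t)\rangle.\tag{5.8}$$

*Proof.* Add a state with velocity $\alpha$ and free endpoints, extending $A$ and $\beta$ by zeros. Apart from unconstrained coordinates, the new graph is $\{(y,f(y,\alpha,t),\alpha):\alpha\in U\}$.

Varying $y$ with $\alpha$ fixed shows that each Fréchet normal satisfies $u'=-f_y(y,\alpha,t)^*\psi'$. Since $\alpha$ is now a coordinate of the graph, the same relation holds for limiting normals, with $\alpha=\bar\alpha(t)$. The relation is linear, so it passes to the barycenters in Theorem 5.1.

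By (4.1) and (5.1), the added components of $p(t)$ and $\psi(t)$ vanish. Thus (5.4) at the barycenter gives the maximum condition in (5.8). ∎

## 6. Sharpness of the Conditions

In this section $B$ is a fixed scalar operator satisfying (H1) and acting on each coordinate of $\dot x$. The number $\varrho(B)$ does not depend on $n$, as one sees by passing to subsequences along which the coordinate norms in (2.1) converge. "Every problem" means every problem (P) with this $B$, in any dimension, satisfying (H2) and (H3). All counterexamples have $A=0$, $c=0$, $x(a)=0$, and a free right endpoint.

**Theorem 6.1.** *The following are equivalent.*

1. *$B$ is diffuse.*
2. *The relaxation property of Theorem 2.3(i) holds for every problem.*
3. *Every optimal arc of every problem has an adjoint system with a randomization satisfying (5.2) and (5.4).*
4. *Every optimal control of every smooth control problem has an adjoint system satisfying (5.8).*

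*Proof.* We have shown that (1) implies the other statements. Suppose that $B$ is not diffuse, and take $J$ and $\chi$ from Lemma 2.4. Minimize $x_2(b)$ subject to
$$\dot x_1=1_J(t)\alpha,\qquad\dot x_2=(B\dot x_1)^2-\chi(t)\alpha,\qquad\alpha\in\{0,1\}.$$
By (2.2), $\bar\alpha=0$ is optimal, with cost zero. In the convexified problem, a small constant control $\theta>0$ has cost
$$\theta^2\|B1_J\|_2^2-\theta\int_I\chi\,dt<0.$$
So (2) fails.

Near the origin, $G(t)$ is the manifold $\{v_1=0,\ v_2=z_1^2\}$. Hence either (5.2) or (5.8) forces $u=0$. Then $\psi=p=(0,-\lambda)$ with $\lambda>0$. The maximum condition requires $\lambda\chi\le0$ a.e., which is false. So (3) and (4) fail. ∎

For $A=0$ the constant in (5.3) is $\varrho(B)$. To show that it is optimal, we place successive terms of an oscillating sequence at successive scales of the state variable. Optimality then results from a correlation between these oscillations and those of the adjoint variable.

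**Theorem 6.2.** *Let $0\le\varrho_0<\varrho(B)$. There is a problem with $n=6$, $A=0$, and convex-valued $F$ for which $\bar x=0$ is a global minimizer, but no adjoint system has a randomization satisfying (5.2) and*
$$\int_I\operatorname{Var}_t\psi\,dt\le\varrho_0^2\int_I\operatorname{Var}_tw\,dt.\tag{6.1}$$
*Moreover, no adjoint system for $\bar x$ satisfies (5.5), and none satisfies (5.7).*

*Proof.* **Step 1: construction.** By (2.1) there is a scalar null sequence $S_k$, $k\ge0$, such that, with $P_k=B^*S_k$,
$$P_k^2\overset{*}{\rightharpoonup}\Lambda,\qquad S_k^2\overset{*}{\rightharpoonup}\Sigma,\qquad\int_I\Lambda\,dt>\varrho_0^2\int_I\Sigma\,dt.\tag{6.2}$$
Choose $M$ and bounded Borel representatives with $|S_k|,|P_k|\le M/2$. For $\tau=k+s$, $0\le s\le1$, put
$$S_\tau=\cos\tfrac{\pi s}2\,S_k+\sin\tfrac{\pi s}2\,S_{k+1},\qquad P_\tau=\cos\tfrac{\pi s}2\,P_k+\sin\tfrac{\pi s}2\,P_{k+1}.$$
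These functions are bounded by $M$ and uniformly Lipschitzian in $\tau$, and $P_\tau=B^*S_\tau$.

Fix a small $\varepsilon>0$. All constants below are independent of $\varepsilon$ and of the subsequence about to be chosen. Define
$$\tau(r)=\varepsilon^2\log\log(1/r)\ \ (0<r\le1/e),\qquad\tau(r)=0\ \ (r\ge1/e).$$
Then $|r\tau'(r)|\le\varepsilon^2$. Put $\|\phi\|_*=\max_{t\in I}|\int_t^b\phi\,ds|$. This norm tends to zero along null sequences.

Let $r_k\le1/e$ be defined by $\tau(r_k)=k$. Passing inductively to a subsequence, we arrange that each of
$$P_k,\qquad P_k^2-\Lambda,\qquad S_k^2-\Sigma,\qquad P_kP_{k+1},\qquad S_kS_{k+1}$$
has $*$-norm at most $r_{k+1}^2/3$. For the products this is possible because a fixed bounded function times a null sequence is null. It follows that
$$\|P_{\tau(r)}\|_*,\ \ \|P_{\tau(r)}^2-\Lambda\|_*,\ \ \|S_{\tau(r)}^2-\Sigma\|_*\ \le r^2,\qquad0<r\le1/e.\tag{6.3}$$

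Write $x=(\xi,x_5,x_6)$ with $\xi\in\mathbb R^4$, and abbreviate $P=P_{\tau(|\xi|)}(t)$. Set
$$\Phi=P\xi_1,$$
$$\Theta=\max_{|s|\le M}(sz_5+s^2\xi_4)-\Lambda\xi_1+P\xi_2+(P^2-\Lambda)\xi_3-\Sigma\xi_4+\varepsilon|\xi|,$$
where the terms containing $P$ are zero at $\xi=0$. The bound on $r\tau'(r)$ gives
$$\nabla_\xi(P^j\xi_i)=P^j\mathbf e_i+O(\varepsilon^2)\quad\text{for a.e. }\xi,\qquad j=1,2,\tag{6.4}$$
where $\mathbf e_i$ is the $i$th coordinate vector. So $\Phi$ and $\Theta$ are Lipschitzian in $y$, uniformly in $t$. The problem is to minimize $x_6(b)$ subject to
$$|\dot\xi|\le\varepsilon^2,\qquad\dot x_5=\Phi(\xi,t),\qquad\dot x_6=\varepsilon\,\Theta(\xi,B\dot x_5,t),\qquad x(a)=0.\tag{6.5}$$

**Step 2: the zero arc is optimal.** Take a trajectory and put $R=\|\xi\|_\infty$. If $R=0$, its cost is zero. Otherwise $0<R\le\varepsilon^2(b-a)\le1/e$. The function $|\xi|$ rises from $0$ to $R$ with slope at most $\varepsilon^2$, so
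$$R^2\le2\varepsilon^2\|\xi\|_1.\tag{6.6}$$
Put $\tau=\tau(R)$, and bound the maximum in $\Theta$ from below by choosing $s=S_\tau(t)$. Since $\int S_\tau B(P\xi_1)\,dt=\int P_\tau P\xi_1\,dt$, we obtain
$$\int_I\Theta\,dt\ge\varepsilon\|\xi\|_1+\int_I\big[(P_\tau P-\Lambda)\xi_1+P\xi_2+(P^2-\Lambda)\xi_3+(S_\tau^2-\Sigma)\xi_4\big]\,dt.$$
Where $R^2\le|\xi(t)|\le R$, we have $|\tau(|\xi(t)|)-\tau|\le\varepsilon^2\log2$. The remaining times contribute at most $(b-a)R^2$ to $\|\xi\|_1$. Replacing $P$ by $P_\tau$ therefore changes the last integral by at most $C(\varepsilon^2\|\xi\|_1+R^2)$.

After this replacement the integral has modulus at most $CR^2$. This follows from (6.3), because integration by parts gives $|\int\phi\,\xi_i\,dt|\le(b-a)\|\phi\|_*$. By (6.6),
$$\int_I\Theta\,dt\ge(\varepsilon-C\varepsilon^2)\|\xi\|_1\ge0$$
for small $\varepsilon$. Thus $\bar x=0$ is a global minimizer.

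**Step 3: the possible normals.** For $\psi\in\mathbb R^6$ put $\theta=-\varepsilon\psi_6$. Let $\mathcal N(t)$ be the set of pairs $(u,\psi)$ such that
$$\psi_1=\dots=\psi_4=0,\qquad u\in\operatorname{co}\partial_y(-\psi_5\Phi+\theta\Theta)(0,t).$$
The constraint on $\dot\xi$ is inactive at zero. By Proposition 3.1(5), $\mathcal N(t)$ therefore contains the cone in (5.2) and every pair satisfying (5.5). It also contains every pair satisfying (5.7), by Proposition 3.1(6) applied to
$$H=\varepsilon^2|(\psi_1,\dots,\psi_4)|+\psi_5\Phi-\theta\Theta.$$
It suffices to exclude randomizations that are supported in $\mathcal N(t)$ and satisfy (6.1). Indeed, (5.5) and (5.7) would each give such a randomization by Dirac measures.

Let $(u,\psi)\in\mathcal N(t)$. All coordinates of $u$ vanish, except possibly $w_5$ and the first four coordinates $u_1,\dots,u_4$ of $u^0$. Put
$$\mathcal E=\varepsilon(1+|\psi_5|)+|\theta-1|.$$
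Wherever the maximum in $\Theta$ is differentiable, its gradient in $(z_5,\xi_4)$ is $(s,s^2)$ for some $|s|\le M$. By (6.4) and Proposition 3.1(6), there are numbers $P',P'',s',s''$ with $(P')^2\le P''\le M^2$ and $(s')^2\le s''\le M^2$ such that
$$\begin{aligned}u_1&=-\psi_5P'-\Lambda+O(\mathcal E),&u_2&=P'+O(\mathcal E),\\u_3&=P''-\Lambda+O(\mathcal E),&u_4&=s''-\Sigma+O(\mathcal E),\qquad w_5=\theta s'.\end{aligned}$$
For every real $m$ we have $(\psi_5-m)^2\ge-2(\psi_5-m)P'-P''$. Hence, on $\mathcal N(t)$,
$$(\psi_5-m)^2\ge\Lambda+2u_1+2mu_2-u_3-C(1+|m|)\mathcal E.\tag{6.7}$$
Also $|w_5|\le M|\theta|$ and $w_5^2\le s''+M^2|\theta^2-1|$, so
$$w_5^2\le\Sigma+u_4+C(\mathcal E+\mathcal E^2).\tag{6.8}$$

**Step 4: the contradiction.** Suppose that such a randomization exists, and write $\mathbb E_t$ for integration against $\nu_t$. The right endpoint is free, so (5.1) gives $\lambda>0$ and $p(b)=-\lambda\mathbf e_6$. Rescale the multipliers so that $\lambda=1/\varepsilon$.

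The second equation in (4.1) gives $p_1=\dots=p_4=0$. The first gives $p_5=0$ and $p_6=-1/\varepsilon$. Using both equations again, we obtain
$$\mathbb E_tu_i=0\ \ (1\le i\le4),\qquad\mathbb E_t\theta=1,\qquad m(t):=\mathbb E_t\psi_5=-\big(B^*\mathbb E_{(\cdot)}w_5\big)(t).\tag{6.9}$$
By (6.1) and $|w_5|\le M|\theta|$,
$$\int_I\operatorname{Var}_t\psi_5\,dt+\varepsilon^{-2}\int_I\operatorname{Var}_t\theta\,dt\le\varrho_0^2M^2\int_I(1+\operatorname{Var}_t\theta)\,dt.$$
For small $\varepsilon$ this yields $\int\operatorname{Var}_t\theta\,dt\le C\varepsilon^2$ and $\int\operatorname{Var}_t\psi_5\,dt\le C$. Then $\|m\|_2\le C$ by (6.9), and consequently
$$\int_I\mathbb E_t\mathcal E^2\,dt\le C\varepsilon^2.$$
Integrate (6.7), with $m=m(t)$, and (6.8) against $\nu_t\,dt$. Using (6.9), the Cauchy-Schwarz inequality, and (6.1), we find
$$\int_I\Lambda\,dt-C\varepsilon\le\int_I\operatorname{Var}_t\psi_5\,dt\le\varrho_0^2\int_I\mathbb E_tw_5^2\,dt\le\varrho_0^2\int_I\Sigma\,dt+C\varepsilon.$$
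For sufficiently small $\varepsilon$ this contradicts (6.2). ∎

Problem (6.5) is a control system with Lipschitzian dynamics and control $\dot\xi$. Steps 3 and 4 show that Clarke's nonsmooth maximum principle, with the generalized Jacobian in place of $f_y$ in (5.8), fails for it too. So when $B$ is diffuse but not smoothing, the smoothness in Corollary 5.3 cannot be weakened to Lipschitz continuity.

**Theorem 6.3.** *The following are equivalent.*

1. *$B$ is smoothing.*
2. *Every optimal arc of every problem has an adjoint system satisfying (5.5).*
3. *Every optimal arc of every problem with convex-valued $F$ has an adjoint system satisfying (5.7).*
4. *Every feasible problem with convex-valued $F$ and fixed $x(a)$ has a global minimizer.*

*Statement (3) may equally be formulated with (5.6).*

*Proof.* Corollary 5.2 and Theorem 2.3(ii) show that (1) implies the other statements. Suppose that $B$ is not smoothing. Theorem 6.2 with $\varrho_0=0$ disproves (2) and both forms of (3).

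To disprove (4), choose a null sequence $\alpha_k$ with $|\alpha_k|\le1$ and $(B\alpha_k)^2\overset{*}{\rightharpoonup}\Lambda\ne0$. Minimize $x_3(b)$ subject to
$$|\dot x_1|\le1,\qquad\dot x_2=(B\dot x_1)^2-\Lambda(t),\qquad\dot x_3=x_1^2+x_2^2.$$
The choices $\dot x_1=\alpha_k$ show that the infimum is zero. An arc of zero cost would have $x_1=x_2=0$, which forces $\Lambda=0$. ∎

For time-invariant memory the criteria become explicit. A finite measure $\mu$ is called a *Rajchman measure* if $\hat\mu(\omega)=\int e^{-i\omega s}\mu(ds)$ tends to zero as $|\omega|\to\infty$.

**Corollary 6.4.** *Let $b-a>\Delta$, and let $B$ be convolution with a finite signed measure $\mu$ on $(0,\Delta]$. Put $\varrho_\mu=\limsup_{|\omega|\to\infty}|\hat\mu(\omega)|$. Then*
$$\Big(1-\frac{\Delta}{b-a}\Big)^{1/2}\varrho_\mu\le\varrho(B)\le\varrho_\mu.\tag{6.10}$$
*The statements of Theorem 6.1 hold if and only if $\mu$ is nonatomic. Those of Theorem 6.3 hold if and only if $\mu$ is a Rajchman measure.*

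*Proof.* Clearly $B$ is diffuse exactly when $\mu$ is nonatomic, so it remains to prove (6.10).

Extend a weakly null sequence in $L^2(I)$ by zero. Its Fourier transforms are uniformly bounded and tend to zero pointwise, hence in $L^2$ on bounded intervals. Plancherel's theorem gives the upper bound.

For the lower bound take $w_k=\cos\omega_kt$, where $\omega_k\to\infty$ and $|\hat\mu(\omega_k)|\to\varrho_\mu$. On $[a,b-\Delta]$, the function $B^*w_k$ is a sinusoid of frequency $\omega_k$ and amplitude $|\hat\mu(\omega_k)|$. ∎

For example, let $\mu$ be the natural probability measure on the symmetric Cantor set in $[0,\Delta]$ with constant ratio $\theta\in(0,1/2)$. It is nonatomic. By the Erdős-Salem theorem [16], it is Rajchman exactly when $1/\theta$ is not a Pisot number, that is, not an algebraic integer whose other conjugates all lie in the open unit disc. Thus the smooth maximum principle holds for every $\theta$. The extended Euler-Lagrange inclusion is a necessary condition for $\theta=2/5$, but it is not one for $\theta=1/3$.

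The last example explains why we did not use discrete approximations.

**Example 6.5.** Let $\Delta=1$ and $I=[0,8]$, and let $\mu$ be the middle-third Cantor measure. Then $|\hat\mu(\omega)|=\prod_{j\ge1}|\cos(3^{-j}\omega)|$. For large $|\omega|$, some $3^{-j}|\omega|$ lies in $[\pi/4,3\pi/4]$, so $\varrho_\mu^2\le1/2$. Minimize
$$\int_0^8\Big[Lx^2+\tfrac34\dot x^2-(B\dot x)^2\Big]dt\quad\text{subject to}\quad|\dot x|\le1,\ \ x(0)=0.$$
For large $L$ this quadratic form is nonnegative. Otherwise there would be $x_k\to0$ in $L^2$ with $\|\dot x_k\|_2=1$ and $\|B\dot x_k\|_2^2>3/4$. The sequence $\dot x_k$ would be weakly null, contradicting the Plancherel argument above. So the zero arc is optimal, and the problem is stable under relaxation by Theorem 2.3(i).

Now take the Euler scheme with step $1/N$ and discrete velocities $v_j$, in which the memory term is $\sum_{i=1}^N\mu\big((\tfrac{i-1}N,\tfrac iN]\big)v_{j-i}$. If $N=3^k$, only odd indices $i$ carry mass. For $v_j=(-1)^j$ the memory term therefore has modulus one whenever $j\ge N$, while $|x_j|\le1/N$. The discrete optimal values along $N=3^k$ have upper limit at most $6-7=-1$, although the optimal value of the original problem is zero.
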